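\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\PROP}{\mathsf{Prop}}
\newcommand{\ACT}{\mathsf{Act}}
\newcommand{\AGT}{\mathsf{Agt}}
\newcommand{\kh}{\mathsf{Kh}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\fam}{\mathcal{G}}
\newcommand{\LKh}{\mathsf{L}_{\kh}}
\newcommand{\model}{\mathfrak{M}}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\sforms}{\mathsf{sf}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\nm}[1]{\mathsf{#1}}

\begin{document}

\title{Knowing How with Two Concurrent Agents is Undecidable:\\
A Dichotomy for Coalitions with Linear Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Knowing How with Two Concurrent Agents is Undecidable}
\institute{}
\maketitle

\begin{abstract}
We study Wang's logic of `knowing how' over linear plans when finitely many agents act concurrently, so that the plan of a coalition must succeed whatever the other agents do. For one agent, satisfiability is known to be \NP-complete. We classify the problem for every family of non-empty coalitions, with the usual denumerable supply of actions. If any two coalitions of the family intersect, satisfiability is \NP-complete and finitely many schemes axiomatize the logic. Otherwise, satisfiability is $\Sigma^0_1$-complete and the logic has no recursive axiomatization. In particular, two individual agents suffice for undecidability. The lower bound needs no nested modalities, and holds over finite deterministic games in which two agents take turns choosing a bit. It also holds for adaptive plans whose length is fixed in advance.

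\keywords{Knowing How \and Coalitions \and Satisfiability \and Undecidability.}
\end{abstract}

\section{Introduction}

Epistemic logic began as a theory of \emph{knowing that}~\cite{Hintikka}, and has since taken in many other kinds of knowledge~\cite{WangBeyond}. Among them, \emph{knowing how} is the closest to planning and strategic reasoning. Its standard formalization is the logic $\LKh$ of Wang~\cite{Wang15,Wang18}. There, $\kh(\varphi,\psi)$ holds if some finite sequence of actions, started at any $\varphi$-state, never aborts and always ends in a $\psi$-state. Variants of this logic deal with intermediate constraints~\cite{LiWang17}, branching strategies~\cite{FHLW17}, and uncertainty about plans~\cite{AFSV21}.

The complexity of $\LKh$ is now well understood. Model-checking is \textsf{PSpace}-complete~\cite{DF23}. Areces, Cassano, Castro, Fervari and Saravia~\cite{ACCFS23} placed satisfiability in $\Sigma^P_2$, and observed that plans hardly matter for this problem: each true $\kh$ formula can be given a fresh action as its witness, and only the compositions of these actions need attention. A refinement of their analysis shows that satisfiability is \NP-complete~\cite{ABCCDF26}.

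The motivation given in~\cite{ACCFS23} is to learn what it costs to use such logics for strategic reasoning. Strategic reasoning usually involves other agents, who keep acting while a plan is carried out. Indeed, the single-agent setting is presented in~\cite{Wang15} as a first step. Several multi-agent logics of knowing how exist, but they do not address this situation for linear plans. In~\cite{FHLW17,AFSV21}, each transition is labelled by a single action, and agents do not act at the same time. In~\cite{NT18}, they do, but only for one step. Distributed knowing how~\cite{LW25,WdH26} has group actions and many steps, but it uses branching strategies, whose executions may stop at different times. It is thus natural to ask whether plans remain irrelevant, and reasoning remains easy, when linear plans are executed in the concurrent games of~\cite{Pauly02,AHK02}.

We answer this question for every family $\fam$ of non-empty coalitions. We define a logic $\LKh(\fam)$ with a modality $\kh_G$ for each $G\in\fam$. Its semantics is Wang's, with the plan of $G$ required to work against all actions of the agents outside $G$. For one agent, this is exactly $\LKh$. Our main result (Thm.~\ref{thm:main}) is a dichotomy. If any two members of $\fam$ share an agent, satisfiability is \NP-complete, and Wang's axioms need only two additions. If two members of $\fam$ are disjoint, satisfiability is $\Sigma^0_1$-complete, so the valid formulas are not recursively enumerable. In the first case, plans of length one always suffice. In the second, no computable function bounds the length of the plans that a formula may require.

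The first half of the dichotomy adapts the constructions of~\cite{Wang15,ACCFS23,ABCCDF26}. The second half is our main contribution. It may be unexpected, since the language has no next-step operator, no names for actions and no numbers, and all its modalities are global. For comparison, satisfiability is decidable for ATL~\cite{WLWW06}. For ATL with strategy contexts it is undecidable~\cite{TW12}, but becomes decidable over turn-based games~\cite{LM13}, whereas our lower bound holds over such games.

The proof rests on the fact that two disjoint coalitions cannot enforce incompatible goals \emph{at the same instant}. For one step, this is a familiar principle of coalition logic~\cite{Pauly02}. For plans, it lets a formula compare lengths that it cannot mention. We use it to force many plans to have equal lengths, and then to fold a five-dimensional grid into a single long plan. Two earlier lines of work are close in spirit: goals that must hold at the same time on all paths are studied in~\cite{CD16}, and unknown durations cause undecidability in parametric timed automata~\cite{AHV93}. In the latter, the syntax can use the same duration many times. Here, the main difficulty is to obtain that effect.

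Sec.~\ref{sec:logic} presents the logic and its basic properties. Sec.~\ref{sec:main} builds up to the dichotomy and derives two consequences of its proof. Sec.~\ref{sec:final} discusses the scope of the results.

\section{Knowing How Logic for Coalitions}\label{sec:logic}

We fix a denumerable set $\PROP$ of proposition symbols, the set of actions $\ACT=\Nat$, and a finite non-empty set $\AGT$ of agents. A \emph{coalition} is a non-empty subset of $\AGT$. Throughout, $\fam$ is a non-empty set of coalitions. We call $\fam$ \emph{intersecting} if $G\cap H\neq\emptyset$ for all $G,H\in\fam$.

\begin{definition}
The formulas of $\LKh(\fam)$ are given by
\[
\varphi,\psi ::= p \mid \neg\varphi \mid \varphi\vee\psi \mid \kh_G(\varphi,\psi),
\]
where $p\in\PROP$ and $G\in\fam$. The other Boolean connectives are defined as usual. We fix some $G_0\in\fam$ and write $\A\varphi$ for $\kh_{G_0}(\neg\varphi,\bot)$.
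\end{definition}

The set of subformulas of $\varphi$ is $\sforms(\varphi)$. Formulas of the form $\kh_G(\psi,\chi)$ are called \emph{modal}. A \emph{flat literal} is a formula $\kh_G(\psi,\chi)$ or $\neg\kh_G(\psi,\chi)$ in which $\psi$ and $\chi$ are propositional.

\begin{definition}
A \emph{joint action} is a function $a\colon\AGT\to\ACT$. A \emph{model} is a tuple $\model=\langle S,R,V\rangle$, where $S$ is a non-empty set of states, $R$ assigns a relation $R_a\subseteq S\times S$ to each joint action $a$, and $V\colon\PROP\to 2^S$. We write $R_a(s)$ for the set of $R_a$-successors of $s$, and similarly $R_a(X)$ for $X\subseteq S$.
\end{definition}

\begin{definition}\label{def:plans}
A \emph{$G$-move} is a function $\alpha\colon G\to\ACT$. A \emph{$G$-plan} is a finite sequence $\pi=\alpha_1\dots\alpha_n$ of $G$-moves. Its length is $|\pi|=n$, its prefix of length $j$ is $\pi[j]$, and the empty plan is $\varepsilon$.

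An \emph{execution} of $\pi$ from $X\subseteq S$ is a path $s_0a_1s_1\dots a_js_j$, of length $j\le n$, in which $s_0\in X$, each $a_i$ extends $\alpha_i$, and $s_i\in R_{a_i}(s_{i-1})$. The set of last states of executions of length $n$ is $\out(X,\pi)$. The plan is \emph{strongly executable} on $X$ if $R_a(s_j)\ne\emptyset$ for every execution of length $j<n$ and every $a$ extending $\alpha_{j+1}$. We write
\[
\pi\colon X\Rightarrow Y
\]
if $\pi$ is strongly executable on $X$ and $\out(X,\pi)\subseteq Y$.
\end{definition}

\begin{definition}
The truth sets in a model $\model$ are given by $\ts{p}=V(p)$, $\ts{\neg\varphi}=S\setminus\ts{\varphi}$, $\ts{\varphi\vee\psi}=\ts{\varphi}\cup\ts{\psi}$, and
\[
\ts{\kh_G(\varphi,\psi)}=
\begin{cases}
S&\text{if }\pi\colon\ts{\varphi}\Rightarrow\ts{\psi}\text{ for some $G$-plan }\pi,\\
\emptyset&\text{otherwise.}
\end{cases}
\]
Such a plan $\pi$ is a \emph{witness} for $\kh_G(\varphi,\psi)$. A formula is \emph{satisfiable} if its truth set is non-empty in some model, and \emph{valid} if its negation is not satisfiable.
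\end{definition}

The following properties are immediate from Def.~\ref{def:plans}.

\begin{proposition}\label{prop:basic}
Let $\pi=\alpha_1\dots\alpha_n$ and $\rho$ be $G$-plans, and let $\pi\colon X\Rightarrow Y$.
\begin{enumerate}
\item[(1)] If $X'\subseteq X$ and $Y\subseteq Y'$, then $\pi\colon X'\Rightarrow Y'$.
\item[(2)] If also $\pi\colon X\Rightarrow Z$, then $\pi\colon X\Rightarrow Y\cap Z$.
\item[(3)] If $\rho\colon Y\Rightarrow Z$, then $\pi\rho\colon X\Rightarrow Z$.
\item[(4)] If $X\neq\emptyset$, then $Y\neq\emptyset$.
\item[(5)] If $G\subseteq H$, then $\pi'\colon X\Rightarrow Y$ for some $H$-plan $\pi'$.
\item[(6)] For all $j<n$, we have $\alpha_{j+1}\colon\out(X,\pi[j])\Rightarrow\out(X,\pi[j+1])$.
\end{enumerate}
\end{proposition}

Note that $\varepsilon\colon X\Rightarrow Y$ iff $X\subseteq Y$. Together with (4), this shows that $\A$ is the universal modality: $\A\varphi$ holds iff $\ts{\varphi}=S$.

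The next property has no counterpart for a single agent. If two disjoint coalitions have plans with incompatible goals, then the longer plan must stop the shorter one from starting at the moment that would make them end together.

\begin{proposition}\label{prop:race}
Let $\pi$ and $\rho$ be plans of two disjoint coalitions, with $|\rho|\le|\pi|$. If $\pi\colon X\Rightarrow X'$, $\rho\colon Y\Rightarrow Y'$ and $X'\cap Y'=\emptyset$, then
\[
\pi[\,|\pi|-|\rho|\,]\colon X\Rightarrow S\setminus Y.
\]
\end{proposition}
\begin{proof}
Let $j=|\pi|-|\rho|$. The prefix $\pi[j]$ is strongly executable on $X$. Suppose that an execution of $\pi$ from $X$ of length $j$ ends at some $s\in Y$. We continue it for $|\rho|$ steps, so that the new part is also an execution of $\rho$ from $s$. At each step, some joint action extends the next moves of both plans, because the coalitions are disjoint. This joint action has a successor, by strong executability. The last state lies in $X'\cap Y'$, a contradiction.\qed
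\end{proof}

\begin{example}
For two distinct agents $1$ and $2$, Prop.~\ref{prop:race} shows that
\[
\kh_{\{1\}}(p,r)\wedge\kh_{\{2\}}(q,\neg r)\;\to\;\kh_{\{1\}}(p,\neg q)\vee\kh_{\{2\}}(q,\neg p)
\]
is valid. Moreover, if the antecedent holds and $\kh_{\{2\}}(q,\neg p)$ fails, then every witness for $\kh_{\{1\}}(p,r)$ is strictly longer than every witness for $\kh_{\{2\}}(q,\neg r)$.
\end{example}

\section{A Dichotomy for the Satisfiability Problem of $\LKh(\fam)$}\label{sec:main}

We divide the work into four parts. We first solve the intersecting case. Next, given two disjoint coalitions, we associate with each counter machine a formula that is satisfiable only if the machine halts. We then prove the converse, by building a finite game from a halting run. Finally, we prove a finite model property and put the pieces together.

\subsection{Intersecting Coalitions}

When any two coalitions share an agent, we can arrange that no two witnesses are ever executed together. As in~\cite{ACCFS23}, composition is then the only interaction to check. As in~\cite{ABCCDF26}, a few states suffice to record which compositions are impossible.

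\begin{definition}
A \emph{certificate} for $\varphi$ is a set $W$ with a map $\lambda\colon\sforms(\varphi)\to2^W$ satisfying the conditions below. A modal subformula $\theta$ is called \emph{positive} if $\lambda(\theta)=W$.
\begin{enumerate}
\item[(C1)] $\lambda(\varphi)\ne\emptyset$; $\lambda$ sends $\neg$ to complement and $\vee$ to union; and $\lambda(\theta)\in\{\emptyset,W\}$ for modal $\theta$.
\item[(C2)] If $\kh_G(\psi,\chi)$ is positive and $\lambda(\psi)\ne\emptyset$, then $\lambda(\chi)\ne\emptyset$.
\item[(C3)] A subformula $\kh_G(\psi,\chi)$ is positive whenever there are $n\geq0$ positive subformulas $\kh_{G_i}(\psi_i,\chi_i)$, $1\le i\le n$, with $G_i\subseteq G$, such that $\lambda(\chi_i)\subseteq\lambda(\psi_{i+1})$ for $0\le i\le n$. Here $\chi_0=\psi$ and $\psi_{n+1}=\chi$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:cert}
A satisfiable formula $\varphi$ has a certificate with $|W|\le|\sforms(\varphi)|^2$. If $\fam$ is intersecting, every formula that has a certificate is satisfiable.
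\end{proposition}
\begin{proof}
By Prop.~\ref{prop:basic}, the truth sets in a model of $\varphi$ form a certificate. Keep one point of each non-empty set $\lambda(\psi)$, and one of each non-empty set $\lambda(\psi)\setminus\lambda(\chi)$. Restricting to these points changes neither emptiness nor inclusion among the sets $\lambda(\psi)$. So it gives a certificate of the required size.

Now let $\fam$ be intersecting, and let $(W,\lambda)$ be a certificate. Choose distinct non-zero actions $c_\theta$ for the positive subformulas $\theta$. A joint action $a$ \emph{selects} the positive subformula $\theta=\kh_G(\psi,\chi)$ if all members of $G$ play $c_\theta$ in $a$. Since $\fam$ is intersecting, $a$ selects at most one subformula. Put $R_a=\lambda(\psi)\times\lambda(\chi)$ if $a$ selects $\kh_G(\psi,\chi)$, and $R_a=\emptyset$ if it selects none. Let $S=W$, and $V(p)=\lambda(p)$ for $p\in\sforms(\varphi)$.

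We show by induction that $\ts{\theta}=\lambda(\theta)$ for all $\theta\in\sforms(\varphi)$. Only the case $\theta=\kh_G(\psi,\chi)$ needs an argument. If $\theta$ is positive, then by (C2) the move in which all of $G$ play $c_\theta$ is a witness. Conversely, let $\alpha_1\dots\alpha_n$ be a witness. If $\lambda(\psi)=\emptyset$, then $\theta$ is positive by (C3), with the empty sequence. Otherwise, extend each $\alpha_i$ to a joint action $a_i$ in which the agents outside $G$ play $0$. Put $X_0=\lambda(\psi)$ and $X_i=R_{a_i}(X_{i-1})$. By strong executability and induction on $i$, each $a_i$ selects some $\kh_{G_i}(\psi_i,\chi_i)$ with $X_{i-1}\subseteq\lambda(\psi_i)$ and $X_i=\lambda(\chi_i)\neq\emptyset$. The choice of $a_i$ gives $G_i\subseteq G$. Since $X_n\subseteq\lambda(\chi)$, (C3) shows that $\theta$ is positive.\qed
\end{proof}

Certificates also give an axiomatization. Consider the system with all propositional tautologies, modus ponens, the rule `from $\varphi$ infer $\A\varphi$', and the following schemes, where $G,H\in\fam$ and $\theta$ is modal:
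\[
\begin{array}{l@{\qquad}l}
\text{(K)}&\A(\varphi\to\psi)\to(\A\varphi\to\A\psi)\\
\text{(T)}&\A\varphi\to\varphi\\
\text{(Glob)}&(\theta\to\A\theta)\wedge(\neg\theta\to\A\neg\theta)\\
\text{(Emp)}&\A(\varphi\to\psi)\to\kh_G(\varphi,\psi)\\
\text{(Comp)}&\kh_G(\varphi,\psi)\wedge\kh_G(\psi,\chi)\to\kh_G(\varphi,\chi)\\
\text{(Bot)}&\kh_G(\varphi,\bot)\to\A\neg\varphi\\
\text{(Mon)}&\kh_G(\varphi,\psi)\to\kh_H(\varphi,\psi),\quad\text{for }G\subseteq H.
\end{array}
\]
Apart from the last two schemes, this is the system of~\cite{Wang15}.

\begin{proposition}\label{prop:axioms}
If $\fam$ is intersecting, a formula is provable iff it is valid.
\end{proposition}
\begin{proof}
Soundness follows from Prop.~\ref{prop:basic}. For completeness, let $\varphi$ belong to a maximal consistent set $\Gamma$. Let $W$ consist of the maximal consistent sets with the same modal formulas as $\Gamma$.

We claim that $\A\psi\in\Gamma$ iff $\psi$ belongs to every member of $W$. From left to right, use (T) and the fact that $\A\psi$ is modal. From right to left, $\psi$ is provably implied by finitely many modal or negated modal formulas in $\Gamma$. Necessitation, (K) and (Glob) then give $\A\psi\in\Gamma$.

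Put $\lambda(\psi)=\{\Delta\in W\mid\psi\in\Delta\}$. Condition (C1) is clear. By the claim, $\lambda(\psi)\subseteq\lambda(\chi)$ iff $\A(\psi\to\chi)\in\Gamma$. Hence (C3) follows from (Emp), (Mon) and (Comp). For (C2), let $\kh_G(\psi,\chi)\in\Gamma$ and $\lambda(\chi)=\emptyset$. Then $\kh_G(\psi,\bot)\in\Gamma$ by (Emp) and (Comp), so $\lambda(\psi)=\emptyset$ by (Bot). By Prop.~\ref{prop:cert}, $\varphi$ is satisfiable.\qed
\end{proof}

\subsection{Disjoint Coalitions: From Models to Halting Runs}

In this part and the next, $G$ and $H$ are two disjoint members of $\fam$.

A \emph{two-counter machine} $M$ has a finite set $Q$ of control states, including an initial state $q_0$ and a halting state. Each non-halting state has one instruction, of one of two forms, where $c\in\{1,2\}$:
\begin{itemize}
\item increment counter $c$ and go to $q'$;
\item if counter $c$ is zero, go to $q'$; otherwise, decrement it and go to $q''$.
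\end{itemize}
Whether $M$ halts from $q_0$ with both counters at zero is a $\Sigma^0_1$-complete problem~\cite{Minsky67}.

We first describe the run of $M$ by monotone rules on a grid. Zero tests are checked by auxiliary derivations, an idea familiar from the undecidability of linear logic~\cite{LMSS92}. The set of \emph{directions} is
\[
D=\{\nm{inc}_1,\nm{dec}_1,\nm{inc}_2,\nm{dec}_2,\nm{skip}\},
\]
which we identify with $\{0,\dots,4\}$. For $x\in\Nat^D$, let $|x|=\sum_dx_d$ and $v_c(x)=x_{\nm{inc}_c}-x_{\nm{dec}_c}$. The unit vector in direction $d$ is $\mathbf{e}_d$.

\begin{definition}
The set of \emph{signals} is $\Sigma=Q\cup\{\nm{zero}_c,\nm{one}_c,\nm{pos}_c\mid c=1,2\}$. The set of \emph{initial} signals is $I=\{q_0,\nm{zero}_1,\nm{zero}_2\}$. A \emph{rule} is one of the following triples $(B,d,\sigma)$. The \emph{auxiliary rules} are, for $c=1,2$,
\begin{gather*}
(\{\nm{zero}_c\},d,\nm{zero}_c)\quad\text{for }d\notin\{\nm{inc}_c,\nm{dec}_c\},\\
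(\{\nm{zero}_c\},\nm{inc}_c,\nm{one}_c),\qquad(\{\nm{one}_c\},\nm{dec}_c,\nm{zero}_c),\\
(\{\nm{zero}_c\},\nm{inc}_c,\nm{pos}_c),\qquad(\{\nm{pos}_c\},\nm{inc}_c,\nm{pos}_c).
\end{gather*}
The \emph{control rules} are $(\{q\},\nm{inc}_c,q')$ for an increment at $q$, and both $(\{q,\nm{zero}_c\},\nm{skip},q')$ and $(\{q,\nm{pos}_c\},\nm{dec}_c,q'')$ for a test at $q$.

We let $F\colon\Nat^D\to2^\Sigma$ be the least map such that $I\subseteq F(0)$ and, for every rule $(B,d,\sigma)$, $B\subseteq F(x)$ implies $\sigma\in F(x+\mathbf{e}_d)$.
\end{definition}

If $M$ runs for at least $n$ steps, let $q_n$ be its state after $n$ steps. Let $x^{(n)}\in\Nat^D$ count the operations performed in these steps, where a successful zero test counts as $\nm{skip}$. Thus $|x^{(n)}|=n$, and counter $c$ holds $v_c(x^{(n)})$.

\begin{proposition}\label{prop:grid}
For $q\in Q$, we have $q\in F(x)$ iff $(q,x)=(q_n,x^{(n)})$ for some $n$. If $q_n$ is not halting, there is a control rule $(B,d,q_{n+1})$ with $B\subseteq F(x^{(n)})$ and $x^{(n+1)}=x^{(n)}+\mathbf{e}_d$.
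\end{proposition}
\begin{proof}
By induction on derivations, $\nm{zero}_c$, $\nm{one}_c$ and $\nm{pos}_c$ occur in $F(x)$ only if $v_c(x)=0$, $v_c(x)=1$ and $v_c(x)>0$, respectively. Conversely, if $v_c(x)=0$, then $x$ is reached from $0$ by pairs of steps $\nm{inc}_c\,\nm{dec}_c$ and by steps in the other three directions. So $\nm{zero}_c\in F(x)$. If $v_c(x)>0$, then $x$ is reached from such a point by one or more steps $\nm{inc}_c$. So $\nm{pos}_c\in F(x)$.

Hence, if $q_n\in F(x^{(n)})$ is not halting, exactly one control rule for $q_n$ applies at $x^{(n)}$, namely the one that describes the next step of $M$. Both statements follow by induction.\qed
\end{proof}

We now define the formula. Its proposition symbols are the distinct \emph{labels} in
\[
T=\Sigma\cup K\cup\{w_d\mid d\in D\}\cup\{u,y,z\},\qquad K=\{k_1,k_2,k_3\}.
\]
We call the elements of $K$ \emph{keys}, and put $K_i=K\setminus\{k_i\}$. For $X\subseteq T$, let $\ov X=T\setminus X$. A label stands for its singleton. Inside a formula, a set of labels stands for its disjunction.

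\begin{definition}\label{def:formula}
The \emph{tasks} are listed below, where $i\in\{1,2,3\}$, $d\in D$, and $r=(B,d,\sigma)$ ranges over the rules.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l@{\qquad}c@{\qquad}l@{\qquad}l}
\text{task}&\text{owner}&\text{precondition}&\text{postcondition}\\\hline
\nm{guard}_G&G&\ov u&\ov z\\
\nm{ruler}_i&G&\ov z&\ov{\Sigma\cup K_i\cup\{y\}}\\
\nm{main}&G&Q&\ov{I\cup K}\\\hline
\nm{guard}_H&H&u&z\\
\nm{span}&H&z&y\\
\nm{pad}_d&H&z&w_d\\
\nm{rule}_{r,i}&H&\{\sigma,k_i,w_d\}&B\cup K_i
\end{array}
\]
The formula $\Phi_M$ is the conjunction of the following flat literals:
\begin{enumerate}
\item[(a)] $\kh_G(\neg\xi,\bot)$, where $\xi$ says that exactly one label is true;
\item[(b)] $\kh_C(X,Y)$, for each task with owner $C$, precondition $X$ and postcondition~$Y$;
\item[(c)] $\neg\kh_G(\ov z,\ov u)$ and $\neg\kh_H(z,u)$;
\item[(d)] $\neg\kh_H(q,\ov Q)$, for each $q\in Q$.
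\end{enumerate}
\end{definition}

The computation takes place along the witness for $\nm{main}$, read backwards from its end. A signal is present at a given moment when this plan \emph{excludes} the corresponding label. By Prop.~\ref{prop:race}, a plan of $H$ from $\sigma$ to $B$ turns the exclusion of $B$ into the exclusion of $\sigma$ at an earlier moment. To obtain a grid, all rules with the same direction must take the same time. The guards, rulers, pads and $\nm{span}$ enforce this. The keys are needed only for the converse, where we explain their role.

For the next two propositions, fix a model of $\Phi_M$ and a witness $\pi_e$ for each task $e$. By (a), each state has exactly one label. We can therefore identify a set of labels with its truth set, and this respects complements and intersections.

\begin{proposition}\label{prop:lengths}
There are integers $\ell_d\ge1$, for $d\in D$, such that $|\pi_{\nm{rule}_{r,i}}|=\ell_d$ for every rule $r$ with direction $d$ and every $i$.
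\end{proposition}
\begin{proof}
First, no non-empty $G$-plan $\pi$ satisfies $\pi\colon\ov z\Rightarrow\ov z$. Otherwise, by repeating $\pi$, we obtain such a plan that is at least as long as $\pi_{\nm{guard}_H}\colon u\Rightarrow z$. By Prop.~\ref{prop:race}, one of its prefixes witnesses $\kh_G(\ov z,\ov u)$, contradicting (c). In the same way, no non-empty $H$-plan $\rho$ satisfies $\rho\colon z\Rightarrow z$. Indeed, comparing a repetition of $\rho$ with $\pi_{\nm{guard}_G}\colon\ov u\Rightarrow\ov z$ would give a witness for $\kh_H(z,u)$.

We deduce the following.
\begin{quote}
$(*)$ If a $G$-plan $\pi$ and an $H$-plan $\rho$ satisfy $\pi\colon\ov z\Rightarrow X$ and $\rho\colon z\Rightarrow Y$, with $X\cap Y=\emptyset$, then $|\pi|=|\rho|$.
\end{quote}
If $\pi$ were longer, Prop.~\ref{prop:race} would give a non-empty prefix of $\pi$ leading from $\ov z$ to $\ov z$. If $\rho$ were longer, it would give a non-empty prefix of $\rho$ leading from $z$ to $z$.

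Let $L=|\pi_{\nm{span}}|$. By $(*)$, $|\pi_{\nm{ruler}_i}|=L$ for all $i$. For a rule $r=(B,d,\sigma)$, composition gives
\[
\pi_{\nm{pad}_d}\,\pi_{\nm{rule}_{r,i}}\colon z\Rightarrow B\cup K_i .
\]
The set $B\cup K_i$ is disjoint from the postcondition of $\nm{ruler}_i$, so this plan has length $L$ by $(*)$. We can thus take $\ell_d=L-|\pi_{\nm{pad}_d}|$.

It remains to see that $\ell_d\geq1$. By (c), some state has label $z$. By $\nm{pad}_d$ and Prop.~\ref{prop:basic}(4), some state has label $w_d$. Take any rule $r$ with direction $d$; there is one among the auxiliary rules. A $w_d$-state satisfies the precondition of $\nm{rule}_{r,1}$ but not its postcondition, so the witness for this task is not empty.\qed
\end{proof}

\begin{proposition}\label{prop:sound}
The machine $M$ halts after at most $|\pi_{\nm{main}}|$ steps.
\end{proposition}
\begin{proof}
Write $\pi=\pi_{\nm{main}}$, $N=|\pi|$ and $\ell(x)=\sum_dx_d\ell_d$. We claim:
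\[
(\dagger)\qquad\text{if }\sigma\in F(x)\text{ and }\ell(x)\le N,\text{ then }\quad\pi[N-\ell(x)]\colon Q\Rightarrow\ov{\{\sigma\}\cup K}.
\]
We use induction on the derivation of $\sigma\in F(x)$. For $x=0$ and $\sigma\in I$, the claim follows from the postcondition of $\nm{main}$. Suppose that $\sigma\in F(x+\mathbf{e}_d)$ is derived from $B\subseteq F(x)$ by the rule $r=(B,d,\sigma)$, and that $\ell(x)+\ell_d\le N$. Since $B\neq\emptyset$, the induction hypothesis and Prop.~\ref{prop:basic}(2) give
\[
(\ddagger)\qquad\pi[N-\ell(x)]\colon Q\Rightarrow\ov{B\cup K}.
\]
For each $i$, apply Prop.~\ref{prop:race} to this plan and $\pi_{\nm{rule}_{r,i}}$, which has length $\ell_d$. We get
\[
\pi[N-\ell(x)-\ell_d]\colon Q\Rightarrow\ov{\{\sigma,k_i,w_d\}}.
\]
The prefix is the same for $i=1,2,3$. Intersecting the three postconditions proves~$(\dagger)$.

We now show that $\ell(x^{(n)})\le N$ throughout the run. This holds for $n=0$. Suppose that $\ell(x^{(n)})\le N<\ell(x^{(n+1)})$, and let $r=(B,d,q_{n+1})$ be the rule given by Prop.~\ref{prop:grid}. By $(\dagger)$, statement $(\ddagger)$ holds for $x=x^{(n)}$. This time, the plan in $(\ddagger)$ is shorter than $\pi_{\nm{rule}_{r,1}}$. So Prop.~\ref{prop:race} gives a prefix of $\pi_{\nm{rule}_{r,1}}$ that leads from $\{q_{n+1},k_1,w_d\}$ to $\ov Q$. This prefix witnesses $\kh_H(q_{n+1},\ov Q)$, contradicting (d).

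Since $n\le\ell(x^{(n)})$, the run has at most $N$ steps.\qed
\end{proof}

\subsection{Disjoint Coalitions: From Halting Runs to Models}

For the converse, we need a model in which each coalition can start any of its plans at any moment, even in the middle of a plan of the other. We first state a combinatorial condition that makes this possible.

\begin{definition}
A \emph{schedule} assigns to each task $e$ a length $n_e\geq1$ and non-empty sets $U^e_0,\dots,U^e_{n_e}\subseteq T$. The set $U^e_0$ is the precondition of $e$, and $U^e_{n_e}$ is contained in its postcondition. Moreover, for every task $e$ of $G$ and $f$ of $H$, and all $j\le n_e$ and $l\le n_f$,
\[
(\star)\qquad U^e_j\cap U^f_l=\emptyset\quad\text{implies}\quad U^e_{j-m}\cap U^f_{l-m}=\emptyset,\quad\text{where }m=\min(j,l).
\]
A set $J\subseteq T$ is a \emph{trap} for $C\in\{G,H\}$ if, for every task $e$ of $C$ such that $U^e_0$ meets $J$, all the sets $U^e_j$ meet $J$.
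\end{definition}

The set $U^e_j$ lists the labels allowed after $j$ steps of the plan for $e$. Condition $(\star)$ says that two plans that would clash could not both have been under way when the later one started.

We can now explain the keys. A ruler excludes all signals at its end, so it sets off rules just as $\nm{main}$ does. However, it excludes only two keys, while each task $\nm{rule}_{r,i}$ needs two excluded keys and yields only one. Inside a ruler, the process therefore stops after one round. Inside $\nm{main}$, all three keys are excluded, and it goes on.

\begin{proposition}\label{prop:schedule}
If $M$ halts, there is a schedule in which $\{u\}$ is a trap for $G$, and both $\ov u$ and $Q$ are traps for $H$.
\end{proposition}
\begin{proof}
Let $M$ halt after $\tau$ steps. Put
\[
\beta=2\tau+2,\qquad \ell_d=\beta^5+\beta^d,\qquad L=2\beta^5,\qquad N=(2\tau+1)\beta^5,
\]
and $\ell(x)=\sum_dx_d\ell_d$. The numbers $\ell_d$ are distinct, and $0<\ell_d<L$. We need two facts.
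\begin{enumerate}
\item[(i)] The map $\ell$ is injective on $\{x\mid\ell(x)\le N\}$. Indeed, $\ell(x)\le N$ implies $|x|<\beta$, so the digits of $\ell(x)$ in base $\beta$ are $|x|,x_4,\dots,x_0$.
\item[(ii)] If $F(x)$ meets $Q$, then $\ell(x)<N$. Indeed, $|x|\le\tau$ by Prop.~\ref{prop:grid}.
\end{enumerate}
For $1\le j\le N$, let $F_j=F(x)$ if $j=N-\ell(x)$, and $F_j=\emptyset$ if there is no such $x$. This is well defined by (i).

Both guards get length $1$. The rulers and $\nm{span}$ get length $L$, and $\nm{pad}_d$ gets $L-\ell_d$. The task $\nm{rule}_{r,i}$ gets length $\ell_d$, where $d$ is the direction of $r$, and $\nm{main}$ gets $N$. We put
\[
U^{\nm{main}}_0=Q,\qquad U^{\nm{main}}_j=\{y\}\cup(\Sigma\setminus F_j)\quad(1\le j\le N).
\]
The last of these sets is contained in $\ov{I\cup K}$, as required. For every other task, the first and last sets are its precondition and postcondition. The intermediate sets are as follows:
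\begin{itemize}
\item for $\nm{ruler}_i$, the set at position $L-\ell_d$ is $\ov{\Sigma\cup\{k_i,w_d\}}$, for each $d\in D$, and all other intermediate sets are $T$;
\item for $\nm{rule}_{r,i}$ with $r$ a control rule, all intermediate sets are $T$;
\item for all other tasks of $H$, all intermediate sets are $\ov Q$.
\end{itemize}

We verify $(\star)$. Let $U^e_j\cap U^f_l=\emptyset$. There is nothing to prove if $j=0$ or $l=0$, so let $j,l\ge1$. Then $U^e_j$ contains $u$ or $y$, while every intermediate set of $f$ contains both. Hence $l=n_f$, and $U^f_l$ is the postcondition of $f$. Also $U^e_j\ne T$. This leaves four cases.

\smallskip\noindent
\emph{Case $e=\nm{guard}_G$.} Here $j=1$ and $U^e_j=\ov z$, so $f=\nm{guard}_H$ and $l=1$. The two preconditions, $\ov u$ and $u$, are disjoint.

\smallskip\noindent
\emph{Case $e=\nm{ruler}_i$ and $j=L$.} The postcondition of $f$ lies within $\Sigma\cup K_i\cup\{y\}$. So $f$ is $\nm{span}$, or $f$ is $\nm{rule}_{r,i}$ for the same $i$ and some $r=(B,d,\sigma)$. In the first case, $l=j$, and the preconditions $\ov z$ and $z$ are disjoint. In the second, $l=\ell_d<j$, and $U^e_{L-\ell_d}$ is disjoint from $U^f_0=\{\sigma,k_i,w_d\}$.

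\smallskip\noindent
\emph{Case $e=\nm{ruler}_i$ and $j=L-\ell_d$.} The postcondition of $f$ lies within $\Sigma\cup\{k_i,w_d\}$. This set contains only one key, so $f=\nm{pad}_d$. Then $l=j$, and the preconditions $\ov z$ and $z$ are disjoint.

\smallskip\noindent
\emph{Case $e=\nm{main}$.} Since $y\in U^e_j$, we have $f\ne\nm{span}$. Suppose that $f$ is $\nm{guard}_H$ or $\nm{pad}_d$. If $l\le j$, then $U^f_0\subseteq\{u,z\}$ is disjoint from $U^e_{j-l}\subseteq\Sigma\cup\{y\}$. If $l>j$, then $U^f_{l-j}=\ov Q$ is disjoint from $U^e_0=Q$.

Suppose now that $f=\nm{rule}_{r,i}$ with $r=(B,d,\sigma)$, so that $l=\ell_d$. Disjointness gives $B\subseteq F_j$. As $B\neq\emptyset$, there is $x$ with $j=N-\ell(x)$ and $B\subseteq F(x)$. Hence $\sigma\in F(x+\mathbf{e}_d)$. If $l<j$, then $\sigma\in F_{j-l}$, so $U^e_{j-l}$ is disjoint from $U^f_0=\{\sigma,k_i,w_d\}$. If $l\ge j$, then $\ell(x+\mathbf{e}_d)\ge N$. By (ii), $\sigma\notin Q$, so $r$ is auxiliary. Thus $U^f_{l-j}$ is either $\{\sigma,k_i,w_d\}$ or $\ov Q$, and both are disjoint from $U^e_0=Q$.

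\smallskip
It remains to check the traps. The tasks of $G$ whose precondition contains $u$ are the rulers, and all their sets contain $u$. The tasks of $H$ whose precondition meets $\ov u$ are those other than $\nm{guard}_H$, and none of their sets equals $\{u\}$. The tasks of $H$ whose precondition meets $Q$ come from control rules. Their intermediate sets are $T$, and their postconditions contain a control state.\qed
\end{proof}

We now turn the schedule into a model of a very restricted kind. Fix agents $g\in G$ and $h\in H$, the \emph{leaders} of the two coalitions.

\begin{definition}
A model is an \emph{alternating game} if $S$ is partitioned into sets $S_g$ and $S_h$, and there is a map $\delta\colon S\times\{0,1\}\to S$ that always leads from one part to the other, such that
\[
R_a(s)=\{\delta(s,\min(a(i),1))\}\qquad\text{for }i\in\{g,h\}\text{ and }s\in S_i.
\]
\end{definition}

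In such a model, the two leaders take turns choosing a bit, and that bit determines the next state. Every plan is strongly executable.

\begin{proposition}\label{prop:game}
If $M$ halts, then $\Phi_M$ is true in a finite alternating game.
\end{proposition}
\begin{proof}
Take the schedule of Prop.~\ref{prop:schedule}. Order $T$ linearly, with the elements of $Q$ first and $u$ last. Each of the three traps is then a singleton or an initial segment.

\smallskip\noindent
\emph{Codes.} Give the tasks distinct positive numbers $\nu(e)$, and put $\Lambda=4\max_e\nu(e)+4$. Stretch the schedule by the factor $\Lambda$: move the set at position $j$ to position $\Lambda j$, and put $T$ at all new positions. This preserves the traps. It also preserves $(\star)$, since two sets can now be disjoint only if both positions are multiples of $\Lambda$. We may therefore assume that $n_e\geq\Lambda$, and that $U^e_j=T$ for $0<j<\Lambda$.

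The \emph{code} of $e$ is the binary word $c^e_1\dots c^e_{n_e}$ with ones exactly at the positions
\[
1,\qquad2,\qquad4\nu(e)+1,\qquad4\nu(e)+4.
\]
Its odd positions contain two ones, at distance $4\nu(e)$. Its even positions contain two ones, at distance $4\nu(e)+2$.

\smallskip\noindent
\emph{Histories.} A \emph{history} of length $n$ is a sequence $\eta=t_0b_1t_1\dots b_nt_n$ of labels $t_i$ and bits $b_i$. Odd-numbered steps belong to $G$, and even-numbered steps to $H$. Let $e$ be a task of $C$, and let $0\le j\le\min(n,n_e)$. The pair $(e,j)$ is \emph{active} in $\eta$ if
\begin{itemize}
\item $t_{n-j}\in U^e_0$; and
\item $b_{n-j+i}=c^e_i$ for all $1\le i\le j$ such that step $n-j+i$ belongs to $C$.
\end{itemize}
In that case, for every $m\le j$, the pair $(e,j-m)$ is active in the prefix of $\eta$ of length $n-m$.

Each coalition $C$ has at most one active pair $(e,j)$ with $j\geq\Lambda$. To see this, note that the steps of $C$ among the last $j$ steps carry exactly two ones. These are the last two ones played by $C$ in $\eta$. Their distance determines $e$, and also whether the first of them is at position $1$ or $2$ of the code. Their place in $\eta$ then determines $j$.

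For $n\geq1$, let $P(\eta)$ be the intersection of the sets $U^e_j$ over the active pairs with $j\ge1$, the empty intersection being $T$. This set does not depend on $t_n$, and only pairs with $j\geq\Lambda$ affect it. We call $\eta$ \emph{legal} if, for each prefix $\eta'$ of length $i\geq1$, the set $P(\eta')$ is non-empty and
\[
t_i=\begin{cases}t_{i-1}&\text{if }t_{i-1}\in P(\eta'),\\ \min P(\eta')&\text{otherwise.}\end{cases}
\]
If $(e,j)$ is active in a legal history, then the last label of that history lies in $U^e_j$. This holds by legality when $j\geq1$, and by the definition of an active pair when $j=0$.

We claim that a legal history of length $n-1$, followed by any bit, has a unique legal extension $\eta$ of length $n$. We only need to check that $P(\eta)\neq\emptyset$. If this set were empty, there would be active pairs $(e,j)$ of $G$ and $(f,l)$ of $H$ with $j,l\geq\Lambda$ and $U^e_j\cap U^f_l=\emptyset$. Let $m=\min(j,l)$. Both $(e,j-m)$ and $(f,l-m)$ are active in the legal prefix of length $n-m$. So $t_{n-m}\in U^e_{j-m}\cap U^f_{l-m}$, contradicting $(\star)$.

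\smallskip\noindent
\emph{The game.} Take the legal histories as states, with those of even length forming $S_g$. Let $\delta$ be given by legal extension, and make exactly the last label of a history true at it. This is an alternating game. To make it finite, let $n^*=\max_en_e$. Identify two histories of length at least $n^*$ if their lengths have the same parity and they have the same suffix $t_{n-n^*}b_{n-n^*+1}\dots b_nt_n$. The next label depends only on this suffix, the parity and the next bit. So the identification respects $\delta$, turns and labels. The quotient is a finite alternating game, in which every sequence of joint actions produces the same labels as before. It is thus enough to check $\Phi_M$ on histories.

Conjunct (a) is clear. For (b), let $e$ be a task of $C$, and start at any history whose last label is in $U^e_0$. Let the leader of $C$ play the code of $e$. Whatever the other agents do, $(e,n_e)$ is active after $n_e$ steps. The label reached lies in $U^e_{n_e}$, and hence in the postcondition of $e$.

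For (c) and (d), let $J$ be one of the three traps, and let $C$ be its coalition. We prove:
\begin{quote}
$(\S)$ From a history $t_0\in J$ of length $0$, if the leader of the other coalition always plays $0$, then all labels lie in $J$, whatever $C$ does.
\end{quote}
Suppose that $t_0,\dots,t_{n-1}\in J$, and let $\eta$ be the history after $n$ steps. The other coalition has played no ones, so it has no active pair with $j\geq\Lambda$. Thus $P(\eta)$ is either $T$, or a set $U^e_j$ where $e$ is a task of $C$ and $t_{n-j}\in U^e_0\cap J$. Since $J$ is a trap, $P(\eta)$ meets $J$. If $J$ is a singleton, this gives $t_n=t_{n-1}$. If $J$ is an initial segment, it contains both $t_{n-1}$ and $\min P(\eta)$. In either case $t_n\in J$, which proves $(\S)$.

With $J=\{u\}$ and $t_0=u$, statement $(\S)$ gives $\neg\kh_G(\ov z,\ov u)$. With $J=\ov u$ and $t_0=z$, it gives $\neg\kh_H(z,u)$. With $J=Q$ and $t_0=q$, it gives $\neg\kh_H(q,\ov Q)$.\qed
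\end{proof}

\subsection{The Dichotomy}

The last ingredient is an upper bound for arbitrary families. We obtain it by filtration.

\begin{proposition}\label{prop:re}
For every $\fam$, each satisfiable formula has a finite model, and the set of satisfiable formulas is recursively enumerable.
\end{proposition}
\begin{proof}
Let $\varphi$ be satisfied in $\model$. Choose a witness $\pi_\theta$ for each true modal subformula $\theta=\kh_G(\psi,\chi)$. Write $s\sim s'$ if $s$ and $s'$ satisfy the same subformulas of $\varphi$ and belong to the same sets $\out(\ts{\psi},\pi_\theta[j])$. This equivalence has finitely many classes. Let $m$ exceed every action in the chosen witnesses, and write $a\approx a'$ if $\min(a(i),m)=\min(a'(i),m)$ for all agents $i$.

Define $\model'$ on $S/{\sim}$ as follows. If $R_{a'}(s')=\emptyset$ for some $s'\sim s$ and $a'\approx a$, let $R'_a([s])=\emptyset$. Otherwise, let
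\[
R'_a([s])=\{[t]\mid t\in R_{a'}(s')\text{ for some }s'\sim s\text{ and }a'\approx a\}.
\]
The symbols in $\varphi$ inherit their valuation, and all other symbols are false everywhere.

We show by induction that each subformula holds at $s$ iff it holds at $[s]$. Consider $\theta=\kh_G(\psi,\chi)$. Suppose that $\theta$ is true in $\model$, with $\pi_\theta=\alpha_1\dots\alpha_n$. Each set $X_j=\out(\ts{\psi},\pi_\theta[j])$ is a union of classes. If $a$ extends $\alpha_{j+1}$, then so does every $a'\approx a$. By Prop.~\ref{prop:basic}(6), we get $\alpha_{j+1}\colon X_j/{\sim}\Rightarrow X_{j+1}/{\sim}$ in $\model'$. So $\pi_\theta$ is a witness in $\model'$. Conversely, if a move satisfies $\alpha\colon X\Rightarrow Y$ in $\model'$, then $\alpha\colon\bigcup X\Rightarrow\bigcup Y$ in $\model$. By Prop.~\ref{prop:basic}(6) and (3), any witness for $\theta$ in $\model'$ is one in $\model$.

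The model $\model'$ has a finite description, since $R'_a$ depends only on the $\approx$-class of $a$. Such descriptions can be enumerated. Truth in them is decidable, because the existence of a witness is a reachability question in a finite graph whose vertices are sets of states.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\fam$ be a non-empty family of non-empty coalitions.
\begin{enumerate}
\item[(1)] If $\fam$ is intersecting, satisfiability for $\LKh(\fam)$ is \NP-complete, and the valid formulas are axiomatized by finitely many schemes.
\item[(2)] If $\fam$ has two disjoint members, satisfiability for $\LKh(\fam)$ is $\Sigma^0_1$-complete, and the valid formulas are not recursively enumerable. Satisfiability is $\Sigma^0_1$-hard already for conjunctions of flat literals, over any class of models that contains the finite alternating games.
\end{enumerate}
\end{theorem}
\begin{proof}
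(1) The logic contains propositional logic, so the problem is \NP-hard. For membership, guess a certificate of the size given in Prop.~\ref{prop:cert}. Conditions (C1) and (C2) are checked directly, and (C3) by graph reachability, all in polynomial time. The axiomatization is Prop.~\ref{prop:axioms}.

(2) The formula $\Phi_M$ is a conjunction of flat literals, computable from $M$. If it has any model, then $M$ halts by Prop.~\ref{prop:sound}. If $M$ halts, it is true in a finite alternating game by Prop.~\ref{prop:game}. This proves hardness, and Prop.~\ref{prop:re} gives membership in $\Sigma^0_1$. Finally, $\neg\Phi_M$ is valid iff $M$ does not halt, so the valid formulas are not recursively enumerable.\qed
\end{proof}

\begin{example}
With three agents, the logic of the majority coalitions $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$ has an \NP-complete satisfiability problem. Adding the modality $\kh_{\{1\}}$ makes it undecidable. With two agents, the modalities $\kh_{\{1\}}$ and $\kh_{\{2\}}$ alone already give undecidability.
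\end{example}

We close with two consequences of the reduction. The first contrasts with the one-step witnesses in the proof of Prop.~\ref{prop:cert}.

\begin{corollary}
Let $\fam$ have two disjoint members. There is no computable function $f$ such that every satisfiable $\varphi$ has a model in which all its true modal subformulas have witnesses of length at most $f(|\varphi|)$.
\end{corollary}
\begin{proof}
By Props.~\ref{prop:game} and~\ref{prop:sound}, every halting machine $M$ would halt within $f(|\Phi_M|)$ steps. Halting would then be decidable.\qed
\end{proof}

The second shows that the lower bound does not depend on plans being blind. An \emph{adaptive $G$-plan} consists of a length $n$ and a function that assigns a $G$-move to each path of length less than $n$. Executions and witnesses are as in Def.~\ref{def:plans}, with the next move determined by the path so far. A prefix of such a plan stops it earlier. The concatenation $\pi\rho$ runs $\pi$, and then starts $\rho$ afresh.

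\begin{corollary}
Let $\fam$ have two disjoint members. Suppose that, in each model, each $\kh_G$ ranges over a class of adaptive $G$-plans that contains the linear ones and is closed under prefixes and concatenation. Then satisfiability is $\Sigma^0_1$-hard. In particular, this holds when all adaptive plans are allowed.
\end{corollary}
\begin{proof}
Items (1)--(4) of Prop.~\ref{prop:basic} hold for adaptive plans, and so does Prop.~\ref{prop:race}, with the same proof. Props.~\ref{prop:lengths} and~\ref{prop:sound} use only these facts, and form new plans only by prefixes and concatenation. So $M$ halts if $\Phi_M$ is satisfiable. Conversely, the witnesses in Prop.~\ref{prop:game} are linear, and $(\S)$ holds for every behaviour of $C$. So the same game satisfies $\Phi_M$ under the new semantics.\qed
\end{proof}

\section{Final Remarks}\label{sec:final}

We have determined when reasoning about linear plans stays easy among concurrent agents. The observation of~\cite{ACCFS23,ABCCDF26} that plans play almost no role in satisfiability extends exactly to the families in which no two coalitions can act independently. With two disjoint coalitions, formulas constrain the lengths of plans tightly enough to encode any computation. This needs no nondeterminism, no aborting actions and no simultaneous choices, and two actions per agent are enough.

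The reduction does rely on two features of the semantics. The agents share a clock, and a plan reaches its goal after a number of steps fixed beforehand. Our results therefore do not apply to the logics of~\cite{FHLW17,LW25}, where an execution may stop according to what is observed, nor to agents whose actions are interleaved by an arbitrary scheduler. Linear plans under such a scheduler are a natural next case to study. It would also be useful to find syntactic fragments with disjoint coalitions that cannot enforce the equalities of Prop.~\ref{prop:lengths}, and to determine whether they are decidable.

\end{document}
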